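# Monotone Submodular Maximization with Partition-Knapsack Constraints: A Short Proof and a Corrected Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Assigning flow-sampling duties to routers with limited memory amounts to maximizing a nonnegative monotone submodular function with one budget for each part of a partition. Sekar, Gupta, Reiter and Zhang showed that filling the parts one at a time gives a 0.148-approximation with a greedy subroutine, and an $\frac{e-1}{3e-1}$-approximation with partial enumeration. Their proof composes three cited approximation theorems. We prove directly from the definitions, in three short steps, that both algorithms achieve $1/4$, which exceeds both bounds. The original statement also prints $\frac{e-1}{3e-1}\approx 0.240$ as "0.406". We show that its algorithm does not attain 0.406, and that a different partial-enumeration subroutine does, in polynomial but impractical time.

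## 1. INTRODUCTION

A network operator wants to log as many distinct flows as possible, but each router can store only so many records. Sekar et al. [13] model this task as *submodular maximization subject to partition-knapsack constraints*: coverage is a nonnegative monotone submodular function, and each sampling duty uses the memory of exactly one router. Their Theorem B.1 gives constant-factor guarantees that do not depend on the number of routers.

The algorithms in that theorem are simple, but its proof relies on the analyses of three other algorithms. In this paper, we give a proof that uses no outside result.

The idea is to examine the greedy solution only after it is complete. Among the optimal elements it missed, take the one with the highest remaining benefit per unit size. This single density bounds from above what greedy missed, and bounds from below what greedy collected while that element still fit. Comparing the two bounds gives a ratio of $1/4$ for both algorithms of [13]. The entire proof is in §4.

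The remaining technical material concerns a misprint. The theorem's second constant is given both as a formula, which equals $0.240\ldots$, and as the decimal 0.406. The decimal is false for the algorithm described there (Appendix A). To cover this reading too, we give another enumeration subroutine with ratio $35/86>0.406$ and a very large polynomial running time (§5, Appendix B).

## 2. BACKGROUND AND MOTIVATION

### 2.1 The theorem

Theorem B.1 of [13] concerns an algorithm that visits the parts in turn and solves one knapsack problem in each. It makes two claims:

- Using the better of two greedy rules in each part gives ratio $\frac{0.35}{2.35}\ge 0.148$.
- Using partial enumeration in each part gives ratio $\frac{e-1}{3e-1}$.

### 2.2 Existing proofs

The original proof treats each feasible knapsack as one element of a partition matroid. It quotes a bound of $\frac{\alpha}{2+\alpha}$ for greedy selection with an $\alpha$-approximate subroutine. It then takes $\alpha=0.35$ from Wolsey [15] and $\alpha=1-1/e$ from Sviridenko [14].

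The shortest route we can assemble from the literature replaces the first step by the sharper $\frac{\alpha}{1+\alpha}$ argument [4, 5, 10]. That argument is a telescoping sum, and we reuse it. The work lies in bounding $\alpha$, for which we know two short methods.

**Exponential decay:** One derives a recurrence for the gap to the optimum, unrolls it into an exponential, and balances the result against a rejected element [11, 15]. A further argument passes from greedy that stops at this element to greedy that skips it. See [3, Proposition 7] for a compact recent version.

**Augmented prefixes:** One sets aside the largest optimal element and proves an inequality at each step where it still fits. A case analysis then considers greedy prefixes augmented by that element [1], [6, Theorem 7].

### 2.3 Motivating question

Both methods compare intermediate greedy solutions with the optimum. *Does one comparison, made at the end, suffice?* We show that it does. This removes the recurrence, the exponential, the balancing step, the augmented prefixes and the separate treatment of skipped elements.

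## 3. PROBLEM STATEMENT

### 3.1 Problem Formulation

We have a finite set $\mathcal V=\mathcal V_1\uplus\dots\uplus\mathcal V_k$, sizes $c(x)\ge0$, and budgets $B_i\ge 0$. Write $c(X)=\sum_{x\in X}c(x)$. A set $X$ is *feasible* if $c(X\cap\mathcal V_i)\le B_i$ for all $i$. We discard elements that are infeasible on their own.

The goal is to maximize a monotone submodular function $F:2^{\mathcal V}\to\mathbb R_{\ge0}$, given by a value oracle, over feasible sets. (Nonnegativity is implicit in [13], where $F$ measures coverage.) We write $F(X\mid A)=F(X\cup A)-F(A)$ and omit braces around singletons.

### 3.2 Algorithms

The *part-by-part algorithm* takes $i=1,\dots,k$ in turn. It calls a subroutine to choose a feasible $S_i\subseteq\mathcal V_i$ for the objective

$$f_i(X)=F(X\mid S_1\cup\dots\cup S_{i-1}),$$

and finally returns $S=\bigcup_i S_i$. Each $f_i$ is monotone and submodular, with $f_i(\emptyset)=0$. When the part is fixed we write $f$ and $B$ for its objective and budget.

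The *density* of $x$ at a set $A$ is $f(x\mid A)/c(x)$, or $\infty$ if $c(x)=0$. A *cost/benefit run* starts from $\emptyset$ and adds a densest element among those that fit, until none fits. A *benefit run* does the same with $f(x\mid A)$ in place of density. Ties are broken arbitrarily. The two subroutines of [13] are as follows.

**Better-of-two:** Return the better of a benefit run and a cost/benefit run.

**Partial enumeration [14]:** List all feasible sets of at most two elements. Also list, for each feasible three-element seed, its completion by the cost/benefit rule. Return the best listed set.

## 4. SUBMODULARITY AND ANALYSIS

We use two immediate consequences of monotonicity and diminishing returns: $F(X\mid A)$ is nonincreasing in $A$, and it is subadditive in $X$.

**One part:** Let $G$ be the result of a cost/benefit run, and let $O$ be any feasible subset of the part. Let $v$ be at least $f(G)$ and at least the value of every singleton. We claim that

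$$f(O)\le 3v. \tag{1}$$

This is clear if $O\subseteq G$. Otherwise, choose $x\in O\setminus G$ whose density $\rho$ at the *final* set $G$ is largest. Since $x$ does not fit in $G$, we have $c(x)>0$, and the run has a shortest prefix $P$ with $c(P)+c(x)>B$. Each element of $P$ was picked while $x$ still fit and had density at least $\rho$. Hence $f(P)\ge\rho\,c(P)$, and

$$f(O)-f(G)\;\le\sum_{y\in O\setminus G}f(y\mid G)\;\le\;\rho B\;\le\;\rho\,c(P)+\rho\,c(x)\;\le\; f(P)+f(x)\;\le\;2v.$$

This proves (1).

**Both subroutines:** For either subroutine we may take $v=f_i(S_i)$. For better-of-two, this holds because a benefit run begins with the best singleton. Partial enumeration lists every singleton, and it also lists a cost/benefit run. Indeed, a run with at most two picks is listed directly, and completing the first three picks of a longer run again gives a cost/benefit run.

**All parts:** Let $O$ be optimal and $O_i=O\cap\mathcal V_i$. If $f_i(O_i\mid S_i)\le\kappa f_i(S_i)$ for every $i$, where $\kappa\ge 0$, then

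$$F(O)\;\le\; F(S)+\sum_i F(O_i\mid S)\;\le\; F(S)+\sum_i f_i(O_i\mid S_i)\;\le\;(1+\kappa)F(S), \tag{2}$$

because $\sum_i f_i(S_i)=F(S)-F(\emptyset)\le F(S)$. By (1), $f_i(O_i\mid S_i)\le f_i(O_i)\le 3f_i(S_i)$. Taking $\kappa=3$ gives the following result.

**THEOREM 1.** *For every nonnegative monotone submodular function and all partition-knapsack constraints, the part-by-part algorithm is a $\frac14$-approximation with either the better-of-two or the partial-enumeration subroutine.* ∎

Since $e<3$, we have $\frac14>\frac{e-1}{3e-1}>\frac{0.35}{2.35}$. Both claims in §2.1 follow, for the original algorithms.

## 5. AN EXTENSION THAT REACHES 0.406

Inequality (2) asks only that the optimum be worth little *after* $S_i$ is chosen. A set built by the cost/benefit rule helps with this, since it leaves only low densities among the elements it passed over. An enumerated seed offers no such assurance. We therefore give extra weight to the value collected greedily. We also make all seeds share one growing greedy set, so that the greedy sets of any two candidates are nested.

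Fix an integer $q\ge6$, and put

$$\beta=\frac{q}{q-2},\qquad \lambda=\sqrt{1+\beta}.$$

Since $1<\beta\le\frac32$, we have $1<\beta\le\lambda$. Figure 1 shows the subroutine for a part $U$.

```
NESTEDENUM(f, U, B, q)
1  G ← ∅
2  for each T ⊆ U with |T| ≤ q³ and c(T) ≤ B,
         in order of nonincreasing c(T), do
3      b ← B − c(T)
       // x is eligible in this round if c(x) ≤ b/q
4      while c(G) ≤ (1 − 1/q)b and U \ G has an eligible element do
5          add to G an eligible element of U \ G of largest density at G
6      G_T ← G;   score(T) ← λ·f(G_T) + f(T | G_T)
7  return G_T ∪ T for a seed T of highest score
```

**Figure 1: Partial enumeration with a shared greedy set**

The residual budget $b$ never decreases, and each addition leaves $c(G)\le b$. Thus every candidate $G_T\cup T$ is feasible. Appendix B shows that $q=51$ gives the part-by-part algorithm a ratio of $35/86>0.406$.

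## 6. DISCUSSION

**Running greedy across all parts:** The body of [13] describes a slightly different algorithm. It makes one cost/benefit run $G$ and one benefit run $H$ over all of $\mathcal V$, respecting every budget, and keeps the better. The same idea gives $1/4$ here too.

For each $i$ with $O_i\not\subseteq G$, let $z_i$ be an element of largest size in $O_i\setminus G$. Let $Z$ be the set of these elements, and put $D_i=O_i\setminus(G\cup Z)$. If $D_i\neq\emptyset$, let $x\in D_i$ have the largest density $\rho$ at $G$, now measured with $F$. The picks from $\mathcal V_i$ made while $x$ fit have total size greater than $B_i-c(x)\ge B_i-c(z_i)\ge c(D_i)$. They therefore gained at least $\rho\,c(D_i)\ge F(D_i\mid G)$. Summing over the parts gives $F(O)\le 2F(G)+F(Z)$.

The benefit run's first pick from $\mathcal V_i$ gained at least $F(z_i\mid H)$, so $F(Z)\le2F(H)$. Hence $F(O)\le4\max\{F(G),F(H)\}$.

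**Limitations:** We do not claim that our ratios are the best available. For example, inserting Sviridenko's $1-1/e$ guarantee into (2) gives $\frac{e-1}{2e-1}\approx0.387$ for partial enumeration. The subroutine of §5 enumerates seeds of up to $q^3$ elements and is of theoretical interest only.

## 7. OTHER RELATED WORK

The closest work is [13], together with the proofs discussed in §2.2.

**Part-by-part greedy:** Inequality (2) is the locally greedy argument of Fisher, Nemhauser and Wolsey [8], in the approximate form found in [4, 5, 10].

**A single knapsack:** Inequality (1) is not new as a statement. It is weaker than Wolsey's bound [15], and it can be extracted from the Greedy+Max analysis [1]. The exact ratio of better-of-two on one knapsack has recently been determined to be about 0.42944, with computer assistance [3]. Our contribution to this step is the short derivation. It resembles density-threshold arguments such as [2], except that the threshold is read off the finished solution.

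**Enumeration and modified objectives:** Guessing the valuable optimal elements and discarding the few remaining large ones is a standard device (e.g., [12]). Selecting by a score other than the objective is the idea behind non-oblivious local search (e.g., [7]). We are not aware of an earlier use of the shared greedy set and score in Figure 1.

**Continuous methods:** For the related separable assignment problem, randomized methods based on the multilinear extension turn an $\alpha$-approximate subroutine into a ratio close to $1-e^{-\alpha}$ [4, 9]. We expect that machinery, combined with [14], to exceed the ratio of §5 with a considerably longer proof.

## 8. CONCLUSIONS

Both guarantees of Sekar et al. follow from one density comparison in each part and one telescoping sum, with the better constant $1/4$. The decimal 0.406 in their statement does not hold for their algorithm. It can be reached in the same part-by-part framework, at a much higher polynomial cost, by changing how the enumerated candidates are built and scored.

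## APPENDIX

## A. A COUNTEREXAMPLE TO THE PRINTED DECIMAL

We add a duplicated element to the usual bad instance for greedy coverage.

**Construction:** Let $m$ be large and $p=1/(m-4)$. The first part has budget $m$. It contains unit-size elements $a_1,\dots,a_m,o_1,\dots,o_m$ and an element $z$ of size $m$. The second part has budget 1 and a single unit-size element $z'$. If $X$ contains $i$ of the $a$'s and $j$ of the $o$'s, set

$$F(X)=\Big[1-\big(1-\tfrac jm\big)(1-p)^i\Big]+\tfrac23\cdot\mathbf 1\big[X\cap\{z,z'\}\ne\emptyset\big].$$

The first bracket is the probability of a union of events. The $o$'s are disjoint events of probability $1/m$, and the $a$'s are events of probability $p$, independent of each other and of the $o$'s. Thus $F$ is a weighted coverage function, so it is nonnegative, monotone and submodular.

**Claim:** *For large $m$, the part-by-part algorithm with the partial enumeration of §3.2 obtains at most $2/5$ of the optimum.*

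When $j\le3$, adding an $a$ gains $p(1-j/m)(1-p)^i$. This is strictly more than the gain $(1-p)^i/m$ from adding an $o$. Also, $z$ fits only in the empty set. Every seed is therefore completed with $a$'s alone, and every listed set other than $\{z\}$ has value at most

$$1-(1-3/m)(1-p)^m.$$

This tends to $1-1/e<2/3$. So for large $m$ the subroutine returns $\{z\}$, and the second part adds no value. The algorithm obtains $2/3$, while the feasible set $\{o_1,\dots,o_m,z'\}$ has value $5/3$. ∎

## B. APPROXIMATION GUARANTEE FOR THE EXTENSION

Fix a part. Let $S=G_T\cup T$ be the output of Figure 1, and let $O$ be any feasible subset of the part. We bound $f(O\mid S)$ by comparing $T$ with a seed drawn from $O$.

**Choosing the seed:** Order $O$ arbitrarily. Give each $x\in O$ the weight $w(x)=f(x\mid S\cup O_{<x})$, where $O_{<x}$ is the set of its predecessors. Then $w(O)=f(O\mid S)$, and diminishing returns gives $w(X)\le f(X\mid S)$ for all $X\subseteq O$.

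Let $R$ consist of the $q^3$ heaviest elements of $O$, or all of $O$ if it has fewer. Put $b=B-c(R)$, let $D$ be the set of elements of $O\setminus R$ of size at most $b/q^2$, and let $O'=R\cup D$. Since $c(O\setminus R)\le b$, at most $q^2$ elements lie in $O\setminus O'$. Each has weight at most $w(O)/q^3$. Therefore

$$f(O'\mid S)\ge w(O')\ge(1-1/q)\,f(O\mid S). \tag{3}$$

**The density comparison:** Let $H=G_R$. We claim that

$$f(D\mid H)\le\beta f(H). \tag{4}$$

This is clear if $D\subseteq H$. Otherwise, let $x\in D\setminus H$ have the largest density $\rho$ at $H$. All elements of size zero enter $G$ in the first round, so $\rho$ is finite.

The element $x$ was eligible in the round of $R$ and was not taken, so $c(H)>(1-1/q)b$. Any round in which $x$ was ineligible had residual budget below $q\,c(x)\le b/q$. These rounds come first, and together they added size at most $b/q$.

The other elements of $H$ thus have total size at least $(1-2/q)b=b/\beta$. Each was picked in preference to $x$, and so had density at least $\rho$. Hence $f(H)\ge\rho b/\beta$. Since $f(D\mid H)\le\rho\,c(D)\le\rho b$, we obtain (4).

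**Comparing the scores:** Write

$$g=f(G_T),\qquad t=f(T\mid G_T),\qquad h=f(H),\qquad r=f(R\mid H).$$

Then $f(S)=g+t$, and the choice of $T$ gives $\lambda h+r\le\lambda g+t$. By (4), $f(O'\mid H)\le\beta h+r$. The sets $H$ and $G_T$ are nested, and we recall that $1<\beta\le\lambda$ and $\lambda^2=1+\beta$.

If $H\subseteq G_T$, then

$$f(O'\mid S)\le f(O'\mid H)\le\lambda h+r\le\lambda g+t\le\lambda f(S).$$

If $G_T\subseteq H$, then

$$\begin{aligned}
f(O'\mid S)&\le f(O'\mid G_T)\le f(O'\cup H)-g\le\lambda^2h+r-g\\
&\le\lambda(\lambda h+r)-g\le\lambda(\lambda g+t)-g=\beta g+\lambda t\le\lambda f(S).
\end{aligned}$$

In both cases, (3) gives $f(O\mid S)\le\kappa f(S)$ with $\kappa=\lambda q/(q-1)$. For $q=51$ we have $\beta=51/49$, $\lambda=10/7$ and $\kappa=51/35$. Applying (2) gives the following result.

**THEOREM 2.** *Fix an integer $q\ge6$ and let $\lambda=\sqrt{1+q/(q-2)}$. For every nonnegative monotone submodular function and all partition-knapsack constraints, the part-by-part algorithm with the subroutine of Figure 1 has approximation ratio at least*

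$$\Big(1+\frac{\lambda q}{q-1}\Big)^{-1}.$$

*It is deterministic and uses $|\mathcal V|^{q^3+O(1)}$ oracle calls and arithmetic operations. The bound equals $35/86>0.406$ at $q=51$, and tends to $\sqrt2-1$ as $q\to\infty$.* ∎
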